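# Can the Optimizer's Curse Be Corrected with One Sample per Parameter? Certified Values for Arbitrary Feasible Regions via Random Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision is chosen by optimizing over $n$ parameters, each observed once with Gaussian noise. Can the same data reveal what that decision is really worth? Its in-sample value can be wrong by order $n$. Existing corrections achieve error $o(n)$ only for weakly coupled problems or stable policies, and the general case has remained open.

We show that neither assumption is needed. For every feasible region in $[0,1]^n$, our algorithm, Certification Under Random pErturbations (CURE), computes a lower confidence bound with slack $\widetilde O(n^{5/6})$ from $O(\log n)$ calls to the optimizer. Its third-moment error is minimax optimal up to logarithms. We also determine how far evaluation can go beyond optimization-based policies: every family of $M$ measurable decision rules can be evaluated simultaneously with error $o(n)$ if and only if $\log M=o(\sqrt n)$.

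## 1 Introduction

Many decision problems have a large number of unknown rewards and very little data about each. Examples include matching, routing and facility location with predicted costs. A standard model is

$$\max_{x\in\mathcal X}\ \langle x,\mu\rangle,\qquad \mathcal X\subseteq[0,1]^n,$$

where $\mathcal X$ is known, possibly discrete, and each $\mu_i$ is observed once with noise. An optimizer favors coordinates whose noise happens to be positive, so it overstates the value of its own decision. This is the *optimizer's curse* (Smith and Winkler, 2006), and it can be as large as the value itself.

The usual remedy is cross-validation. With so little data, however, withholding any of it changes the decision, and cross-validation can fail (Gupta and Rusmevichientong, 2021). Gupta, Huang and Rusmevichientong (2024a) therefore correct the in-sample value directly. They obtain vanishing relative error when the policy is stable, or when the problem separates into small pieces after a few variables are fixed or a few constraints are removed. As they note, these conditions do not cover all feasible regions. This leaves the following question.

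> Can the realized value of a data-driven decision be estimated from the same data with error $o(n)$, for an arbitrary feasible region?

We answer it affirmatively. We share our one-sample regime and the form of our certificate with the TRUST algorithm of Zhang, Zhai and Zanette (2024) for offline bandits with one sample per arm. TRUST works with stochastic policies, measures noise locally around a reference policy, and chooses the size of the neighborhood by maximizing a lower confidence bound. Its reference policy does not depend on the observed rewards. Our method has analogous ingredients, with the overfitted decision itself as the reference:

- A **stochastic** version of the policy, obtained by perturbing the objective, reproduces the effect of amplifying the unknown noise.
- The bias of the resulting correction is a **localized** supremum of the noise around the chosen decision. Our main technical step bounds this supremum for every feasible region.
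- The bias is always **pessimistic**, so the critical radius can be selected from the data by maximizing the certificate.

The table summarizes the results for unit noise, omitting constants.

| Decision rules | Error criterion | Upper bound | Lower bound |
|---|---|---|---|
| One plug-in policy | $(\mathbb E\lvert\text{error}\rvert^3)^{1/3}$ | $n^{5/6}\log^{2/3}n$ | $n^{5/6}$ |
| One plug-in policy | $\mathbb E\lvert\text{error}\rvert$ | $n^{5/6}$ | $n^{2/3}$ |
| $M$ arbitrary rules | $\mathbb E\max_j\lvert\text{error}_j\rvert$ | $n^{7/8}\log^{1/4}(2M)$ | $\min\{n,\sqrt n\log(2M)\}$ |

The first row gives the minimax exponent, and the last gives the exact condition for vanishing relative error. We do not determine the optimal exponent for mean absolute error.

## 2 Additional related work

The closest guarantees are those of Gupta, Huang and Rusmevichientong (2024a). Their Variance Gradient Correction has relative error $\widetilde O(n^{-1/3})$ for problems weakly coupled by variables and $\widetilde O(n^{-1/4})$ for problems weakly coupled by constraints. For general regions, their variance bound is informative only under a stability condition. Their later one-shot correction (2024b) is also analyzed through solution stability. Our relative rate of $n^{-1/6}$ is slower than their special-case rates, but holds for every region.

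The finite difference inside CURE is not new. Ito, Yabe and Fujimaki (2018) proposed it for sample average approximation and showed that its bias vanishes with the step size. Our contribution is an error bound that needs no stability, together with a valid certificate, a data-driven step size and lower bounds.

Stein's (1981) formula and its second-order version (Bellec and Zhang, 2021) evaluate weakly differentiable rules, whereas combinatorial optimizers are discontinuous. Randomization methods (Tian and Taylor, 2018; Oliveira, Lei and Tibshirani, 2024) allow general rules, but evaluate the decision made from a noisier copy of the data. Simultaneous inference (Berk et al., 2013) applies to the original decision, but can inflate intervals by a factor of order $\sqrt n$. Locally simultaneous inference (Zrnic and Fithian, 2024) helps when few decisions are competitive.

Our proofs use several established tools. These are the rotation argument of Maurey and Pisier (Pisier, 1986), localization by an offset (Liang, Rakhlin and Sridharan, 2015), and random coding near capacity (Polyanskiy, Poor and Verdú, 2010). Controlling a derivative through convexity, and adding a weak side channel, are familiar in statistical physics (Panchenko, 2013; Barbier and Macris, 2019). Those arguments typically average over a perturbation parameter, while we need bounds at the given noise level.

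## 3 Data-Starved Linear Optimization

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $u\circ v$ for the coordinatewise product. The symbol $\lesssim$ hides a universal constant, and $c>0$ is a universal constant that may change between occurrences. Throughout, $n\ge2$.

### 3.1 Observations and values

We observe

$$Y=\mu+\eta,\qquad \eta=\sigma\circ Z,\qquad Z\sim\mathcal N(0,I_n).$$

The noise levels $\sigma_i>0$ are known, and $\mu\in\mathbb R^n$ is arbitrary. The feasible region $\mathcal X\subset\mathbb R^n$ is compact, with weighted radius

$$r=\max_{x\in\mathcal X}\|\sigma\circ x\|>0.$$

If $\mathcal X\subseteq[0,1]^n$ and $\sigma_i\le1$, then $r\le\sqrt n$. To measure improvement over a fixed baseline $x_0$, replace $\mathcal X$ by $\mathcal X-x_0$.

A decision $\widehat x=x(Y)$ has *realized value* $V$ and *optimism* $O$, where

$$V=\langle\widehat x,\mu\rangle,\qquad O=\langle\widehat x,\eta\rangle=\langle\widehat x,Y\rangle-V.$$

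Estimating $V$ is equivalent to estimating $O$.

### 3.2 Plug-in policies

Let $h(v)=\max_{x\in\mathcal X}\langle x,v\rangle$.

**Definition 3.1 (Plug-in policy).** Fix $\alpha\in(0,1]$, $a\in[\alpha,1]^n$ and $b\in\mathbb R^n$. The associated policy computes $R=a\circ Y+b$ and returns $\widehat x\in\arg\max_{x\in\mathcal X}\langle x,R\rangle$, with any measurable tie-breaking.

Sample average approximation (SAA) is the case $a=\mathbf 1$, $b=0$. Shrinkage toward a prior prediction is another case. Zero or negative slopes, and all nonlinear rules, are covered in Section 6.

### 3.3 Why a uniform penalty is not enough

Take $\mathcal X=\{0,1\}^n$, unit noise and SAA. At $\mu=0$, the optimism is about $n/\sqrt{2\pi}$. When every $\mu_i$ is very large, it is only of order $\sqrt n$. Any fixed correction therefore errs by order $n$ in one of these cases.

### 3.4 What does randomization provide?

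Convexity gives $h(R+\varepsilon\eta)\ge h(R)+\varepsilon O$. We could thus bound $O$ if we were able to amplify the noise. We cannot do so, because $\eta$ is unknown.

We can, however, add fresh noise to reach the same total variance. The two perturbed objectives are far apart in Euclidean distance, so a deterministic Lipschitz bound would lose a factor $\sqrt n$. Lemma 5.2 shows that their optimal values are nevertheless close.

## 4 Certification Under Random pErturbations (CURE)

### 4.1 Localization around the chosen decision

For a radius $\varepsilon\in(0,1]$, define

$$S_\varepsilon=\max_{x\in\mathcal X}\Big\{\langle x-\widehat x,\eta\rangle-\frac{\langle\widehat x-x,R\rangle}{\varepsilon}\Big\}=\frac{h(R+\varepsilon\eta)-h(R)}{\varepsilon}-O. \tag{1}$$

This is the supremum of the noise over a soft trust region centered at $\widehat x$. Each competitor is charged for its in-sample suboptimality. Note that $0\le S_\varepsilon\le2r\|Z\|$.

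### 4.2 The certificate

**Stochastic policy.** Draw $G\sim\mathcal N(0,I_n)$ independently of $Y$, and put $\tau_i=\sqrt{\varepsilon^2+2\varepsilon a_i}$. One additional optimization gives

$$B_\varepsilon=\frac{h(R+\tau\circ\sigma\circ G)-h(R)}{\varepsilon}. \tag{2}$$

**Critical radius.** Suppose that $M$ plug-in policies are to be certified with failure probability $\delta\in(0,1)$. Set

$$E=\{2^{-k}:0\le k\le\lceil\log_2n\rceil\},\qquad L=\log\frac{2M|E|}{\delta},\qquad \mathcal G(\varepsilon)=4r\sqrt{L/\varepsilon}.$$

The critical radius of a policy is the minimizer in its certificate

$$\widehat V=\langle\widehat x,Y\rangle-\min_{\varepsilon\in E}\big[B_\varepsilon+\mathcal G(\varepsilon)\big]. \tag{3}$$

> **Algorithm 1: CURE**
>
> **Input:** the data $Y$, the noise levels, $M$ plug-in policies and $\delta$.
>
> 1. Compute each policy's decision $\widehat x_j$ on the full data.
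> 2. Compute (2) for each policy and each $\varepsilon\in E$.
> 3. Compute each certificate $\widehat V_j$ from (3).
> 4. Return the certificates and $\widehat x_{\widehat\jmath}$, where $\widehat\jmath\in\arg\max_j\widehat V_j$.

**Implementation details.** Each policy needs $|E|+1$ calls to a linear optimizer over $\mathcal X$. Any upper bound on $r$ may replace $r$, both in the algorithm and in its guarantee. The perturbations serve only for evaluation, so the certified decision is the original one.

## 5 Theoretical guarantees

### 5.1 Problem-dependent and worst-case analysis

Define the *slack* of a policy by

$$\Xi=\min_{\varepsilon\in E}\big[S_\varepsilon+2\mathcal G(\varepsilon)\big].$$

We write $V_j$ and $\Xi_j$ for the value and slack of policy $j$.

**Theorem 5.1 (Main theorem).** Suppose $L\le n^2$, and let $\Delta=r(nL/\alpha^2)^{1/3}$. The following hold for every compact $\mathcal X$ and every $\mu\in\mathbb R^n$.

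1. *(Certificate)* With probability at least $1-\delta$, we have $0\le V_j-\widehat V_j\le\Xi_j$ for all $j$.
2. *(Policy selection)* On the same event, $V_j-V_{\widehat\jmath}\le\Xi_j$ for every comparator $j$.
3. *(Size of the slack)* For every $j$ and $t>0$,
$$\mathbb P(\Xi_j>t)\le(16\Delta/t)^3,\qquad\text{and hence}\qquad\mathbb E\,\Xi_j\le24\Delta.$$
4. *(Estimation)* If $M=1$ and $\delta=n^{-2}$, then
$$\big(\mathbb E|\widehat V-V|^3\big)^{1/3}\lesssim r\big(n\log^2n/\alpha^2\big)^{1/3}.$$

For $r\le\sqrt n$ and fixed $\alpha$, the slack is of order $n^{5/6}L^{1/3}$. The selection guarantee involves only the comparator's slack, so other policies that are hard to evaluate do no harm.

If only a point estimate is wanted, one perturbation suffices. With $\varepsilon=(\alpha^2/n)^{2/3}$, the two lemmas below give

$$\mathbb E|B_\varepsilon-O|\le\frac{3rn\varepsilon}{\alpha^2}+r\sqrt{8/\varepsilon}\le6r(n/\alpha^2)^{1/3}.$$

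### 5.2 Proof of Theorem 5.1

Fix a policy and a radius. Put $s_i=a_i+\varepsilon$ and

$$F_\varepsilon(z)=h(a\circ\mu+b+s\circ\sigma\circ z).$$

Then $F_\varepsilon(Z)=h(R+\varepsilon\eta)$. Wherever it exists, the gradient of $F_\varepsilon$ equals $s\circ\sigma\circ x$ for some $x\in\mathcal X$. By (1) and (2),

$$B_\varepsilon=O+S_\varepsilon+\xi_\varepsilon,\qquad \xi_\varepsilon=\frac{h(R+\tau\circ\sigma\circ G)-h(R+\varepsilon\eta)}{\varepsilon}. \tag{4}$$

We first control the cost of using fresh noise.

**Lemma 5.2.** For $\varepsilon\in(0,1]$ and $\lambda\in\mathbb R$, we have $\mathbb E e^{\lambda\xi_\varepsilon}\le\exp(4\lambda^2r^2/\varepsilon)$.

*Proof.* Since $a_i^2+\tau_i^2=s_i^2$, there are angles $\omega_i\in[0,\pi/2]$ with $\cos\omega_i=a_i/s_i$ and $\sin\omega_i=\tau_i/s_i$. For $t\in[0,1]$, let

$$U_t=\cos(t\omega)\circ Z+\sin(t\omega)\circ G,\qquad U_t^\perp=-\sin(t\omega)\circ Z+\cos(t\omega)\circ G.$$

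For each $t$, these are independent standard Gaussian vectors. Moreover, $\varepsilon\xi_\varepsilon=F_\varepsilon(U_1)-F_\varepsilon(U_0)$. If $F_\varepsilon$ is smooth, then

$$\varepsilon\xi_\varepsilon=\int_0^1\langle\omega\circ\nabla F_\varepsilon(U_t),U_t^\perp\rangle\,dt.$$

We have $s_i\omega_i\le\frac\pi2\tau_i\le\frac\pi2\sqrt{3\varepsilon}$, so $\|\omega\circ\nabla F_\varepsilon\|^2\le8r^2\varepsilon$. Applying Jensen's inequality in $t$ and integrating over $U_t^\perp$ proves the claim.

For general $F_\varepsilon$, mollify it first. The gradient bound is preserved, and Fatou's lemma passes the inequality to the limit. ∎

The next lemma takes the place of a stability assumption. The optimal value fluctuates by only about $r$, and this alone limits the curvature of its expectation as a function of the noise level.

**Lemma 5.3 (Localized complexity).** For $\varepsilon\in(0,1]$, we have $\mathbb E S_\varepsilon\le3rn\varepsilon/\alpha^2$.

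*Proof.* Let $\psi(\varepsilon)=\mathbb E F_\varepsilon(Z)$. With $\phi$ the standard normal density,

$$\psi(\varepsilon)=\int h(a\circ\mu+b+\sigma\circ v)\prod_i s_i^{-1}\phi(v_i/s_i)\,dv.$$

Because $h$ is Lipschitz, $\psi$ is smooth on $(-\alpha,\infty)$ and we may differentiate the density under the integral. Doing so twice gives $\psi''(\varepsilon)=\mathbb E[F_\varepsilon(Z)W]$, where

$$W=2\sum_{i<k}\frac{(Z_i^2-1)(Z_k^2-1)}{s_is_k}+\sum_i\frac{Z_i^4-5Z_i^2+2}{s_i^2}.$$

The summands are centered and mutually orthogonal. Since $\mathbb E(Z_i^2-1)^2=2$ and $\mathbb E(Z_i^4-5Z_i^2+2)^2=26$,

$$\mathbb EW^2=8\sum_{i\ne k}s_i^{-2}s_k^{-2}+26\sum_is_i^{-4}\le\frac{26n^2}{(\alpha+\varepsilon)^4}.$$

The Gaussian Poincaré inequality, $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$, gives $\operatorname{Var}F_\varepsilon(Z)\le r^2(1+\varepsilon)^2$. As $W$ is centered, Cauchy–Schwarz shows that for $\varepsilon\ge0$,

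$$\psi''(\varepsilon)\le\sqrt{26}\,rn\,\frac{1+\varepsilon}{(\alpha+\varepsilon)^2}\le\frac{6rn}{\alpha^2}.$$

The inequality $h(R+\varepsilon\eta)\ge h(R)+\varepsilon O$ holds for both signs of $\varepsilon$. Hence $\mathbb EO$ is a subgradient of $\psi$ at zero, and so $\mathbb EO=\psi'(0)$. Finally, (1) gives

$$\mathbb ES_\varepsilon=\frac{\psi(\varepsilon)-\psi(0)-\varepsilon\psi'(0)}{\varepsilon},$$

and Taylor's theorem completes the proof. ∎

**Claims 1 and 2.** Lemma 5.2 gives $\mathbb P(|\xi_\varepsilon|>\mathcal G(\varepsilon))\le2e^{-L}$. By a union bound, with probability at least $1-\delta$ we have $|\xi_\varepsilon|\le\mathcal G(\varepsilon)$ for all policies and all radii in $E$. By (3) and (4),

$$V-\widehat V=\min_{\varepsilon\in E}\big[S_\varepsilon+\xi_\varepsilon+\mathcal G(\varepsilon)\big]. \tag{5}$$

On that event, the right-hand side lies in $[0,\Xi]$. It follows that $V_{\widehat\jmath}\ge\widehat V_{\widehat\jmath}\ge\widehat V_j\ge V_j-\Xi_j$.

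**Claim 3.** Note that $L\ge1$. Let $\varepsilon_t=256r^2L/t^2$, so that $2\mathcal G(\varepsilon)\le t/2$ whenever $\varepsilon\ge\varepsilon_t$. There are three cases.

- If $\varepsilon_t>1$, then $t<16r\sqrt L\le16\Delta$, because $L\le n^2$. The bound is trivial.
- If $1/n\le\varepsilon_t\le1$, choose $\varepsilon\in E\cap[\varepsilon_t,2\varepsilon_t]$. Lemma 5.3 and Markov's inequality give
$$\mathbb P(\Xi>t)\le\mathbb P(S_\varepsilon>t/2)\le\frac{12rn\varepsilon_t}{\alpha^2t}\le(16\Delta/t)^3.$$
- If $\varepsilon_t<1/n$, then $z=t/(4r)>4\sqrt n$. Use the radius $\varepsilon=1$ and apply Chebyshev's inequality to $\|Z\|^2$:
$$\mathbb P(\Xi>t)\le\mathbb P(\|Z\|>z)\le3n/z^4\le n/z^3\le(16\Delta/t)^3. \tag{6}$$

Integrating the tail gives $\mathbb E\,\Xi\le24\Delta$.

**Claim 4.** Here $L\lesssim\log n$. We integrate $3t^2\,\mathbb P(\Xi>t)$, using Claim 3 up to $t=16r\sqrt{nL}$ and the bound $3n/z^4$ from (6) beyond that point. This gives $\mathbb E\,\Xi^3\lesssim\Delta^3\log n$, which handles the event in Claim 1.

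For the complementary event, (5) always gives

$$|V-\widehat V|\le2r\|Z\|+\mathcal G(1)+\sum_{\varepsilon\in E}|\xi_\varepsilon|.$$

By Lemma 5.2, the right-hand side has $L^6$ norm $\lesssim r\sqrt n$. The event has probability at most $n^{-2}$, so by Cauchy–Schwarz it contributes $\lesssim r^3\sqrt n$ to the third moment. ∎

## 6 Arbitrary rules and fundamental limits

### 6.1 Beyond plug-in policies

CURE relies on the convexity of $h$. Evaluation remains statistically possible without it, even for a menu of decisions that depends on the data in an arbitrary way.

**Theorem 6.1.** Let $x_1,\dots,x_M:\mathbb R^n\to\mathbb R^n$ be known bounded Borel maps. Define the radius and Gaussian width of the menu by

$$r=\sup_{y,j}\|\sigma\circ x_j(y)\|,\qquad w=\sup_y\,\mathbb E_G\max_j|\langle\sigma\circ x_j(y),G\rangle|.$$

There are estimators $\widehat V_j(Y)$ such that, for every $\mu\in\mathbb R^n$,

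$$\mathbb E\max_j\big|\widehat V_j(Y)-\langle x_j(Y),\mu\rangle\big|\le7n^{3/8}\sqrt{rw}\le9\,r\,n^{3/8}\log^{1/4}(2M).$$

The proof, in Appendix A, uses a minimax argument and does not give an efficient algorithm. We note two consequences for unit noise.

- Any known rule for selecting a unit contrast admits a post-selection confidence interval of width $O(n^{3/8})$ at a fixed confidence level. Scheffé's simultaneous interval has width of order $n^{1/2}$.
- The realized squared loss of any estimator $f$ with $\|f(y)-y\|\lesssim\sqrt n$ can be estimated with error $O(n^{7/8})$, with no continuity assumption. To see this, expand $\|f-\mu\|^2=\|f-Y\|^2+2\langle f-Y,\eta\rangle+\|\eta\|^2$, apply the theorem to $f(y)-y$, and replace $\|\eta\|^2$ by $n$.

### 6.2 Lower bounds

The following bounds apply to all estimators, including randomized ones with unlimited computation and full knowledge of $\mathcal X$. The proof is in Appendix B.

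**Theorem 6.2.** Let $\sigma_i=1$ for all $i$, and let $n$ exceed a universal constant. In each statement, the supremum is over $\mu\in\{\pm1\}^n$.

1. For every $M\ge1$, there are a region $\mathcal X\subseteq\{0,1\}^n$ and $\mathcal X$-valued rules $x_1,\dots,x_M$, with $x_1$ the SAA policy, such that all estimators satisfy
$$\sup_\mu\mathbb P\Big(\max_j|\widehat V_j-\langle x_j(Y),\mu\rangle|\ge cn\Big)\ge c\min\Big\{1,\frac{\log(2M)}{\sqrt n}\Big\}.$$
2. There is a region $\mathcal X\subseteq\{0,1\}^n$ on which every estimator of the SAA value satisfies $\sup_\mu\mathbb P(|\widehat V-V|\ge cn^{2/3})\ge c$.
3. There is a rule with $\|x(y)\|\le\sqrt n$ for which every estimator satisfies $\sup_\mu\mathbb P(|\widehat V-V|\ge cn^{5/6})\ge c$.

**Corollary 6.3.** Consider unit noise and the worst case over feasible regions in $[0,1]^n$.

1. The minimax value of $(\mathbb E|\widehat V-V|^3)^{1/3}$ for SAA is $n^{5/6}$, up to a factor $O(\log^{2/3}n)$. CURE attains this rate.
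2. Every family of $M=M_n$ rules can be evaluated with expected maximum error $o(n)$, uniformly in $\mu$, if and only if $\log M=o(\sqrt n)$.

*Proof.* Theorem 6.2(1) with $M=1$ gives $\sup_\mu\mathbb E|\widehat V-V|^3\ge cn^{5/2}$, and Theorem 5.1(4) gives the upper bound. The second statement combines Theorems 6.1 and 6.2(1). ∎

## 7 Conclusion

With known Gaussian noise, one observation per parameter is enough both to make a decision and to estimate its value with vanishing relative error, whatever the feasible region. For plug-in policies, a few perturbed optimizations provide a valid certificate.

The optimal exponent for mean absolute error remains open. It lies in $[2/3,5/6]$ for SAA, and in $[5/6,7/8]$ for a single arbitrary rule of norm at most $\sqrt n$. We also leave open unknown or non-Gaussian noise, and efficient evaluation of general rules.

## Appendix A: Proof of Theorem 6.1

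Dividing $Y_i$ and $\mu_i$ by $\sigma_i$, and multiplying the $i$-th coordinate of each decision by $\sigma_i$, reduces the problem to unit noise. We may assume $r>0$. It suffices to estimate $O_j=\langle x_j(Y),Z\rangle$.

We first fix a finitely supported prior on $\mu$. Let $D(s)$ be the minimum mean squared error for estimating $\mu$ from $\mu+Z/\sqrt s$.

**Lemma A.1.** For every $\varepsilon>0$, we have $D(1)-D(1+\varepsilon)\le10\varepsilon n^{3/2}$.

*Proof.* If $n\varepsilon^2>1/2$, this follows from $D(1)\le n$. Otherwise, let $s=1+\varepsilon$ and $Y_s=\mu+Z/\sqrt s$, and let $f(Y_s)=\mathbb E[\mu\mid Y_s]$. As in Guo et al. (2011),

$$f(Y_s)-\mu=(Z-\mathbb E[Z\mid Y_s])/\sqrt s.$$

Therefore $\mathbb E\|f(Y_s)-\mu\|^4\le16\,\mathbb E\|Z\|^4\le48n^2$. A Gaussian integral gives

$$\chi^2\big(\mathcal N(\mu,I_n)\,\|\,\mathcal N(\mu,I_n/s)\big)=(1-\varepsilon^2)^{-n/2}-1\le2n\varepsilon^2.$$

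Now use $f$ as an estimator at noise level one. Changing measure and applying Cauchy–Schwarz,

$$D(1)\le\mathbb E\|f(Y_1)-\mu\|^2\le D(s)+\sqrt{2n\varepsilon^2\cdot48n^2}.\qquad∎$$

**A fictitious holdout.** For the analysis only, introduce $Y'=\mu+G/\sqrt\varepsilon$, with $G$ an independent standard Gaussian vector. Put $m=\mathbb E[\mu\mid Y]$ and $m'=\mathbb E[\mu\mid Y,Y']$. The pair $(Y,Y')$ is equivalent to one observation of precision $1+\varepsilon$. By orthogonality and Lemma A.1,

$$\mathbb E\|m'-m\|^2=D(1)-D(1+\varepsilon)\le10\varepsilon n^{3/2}.$$

Also, $\mu-m'=(\mathbb E[G\mid Y,Y']-G)/\sqrt\varepsilon$. The decisions are functions of $Y$, which is independent of $G$. Conditional Jensen's inequality thus gives

$$\mathbb E\max_j|\langle x_j(Y),\mu-m'\rangle|\le2w/\sqrt\varepsilon.$$

Choose $\varepsilon=(w/r)n^{-3/4}$. The estimators $g_j=\langle x_j(Y),Y-m\rangle$ use only $Y$, and they satisfy

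$$\mathbb E\max_j|g_j-O_j|\le(\sqrt{10}+2)\,n^{3/8}\sqrt{rw}.$$

Clipping each $g_j$ to $[-r\sqrt n,r\sqrt n]$ adds at most $r\,\mathbb E(\|Z\|-\sqrt n)_+\le\sqrt2\,r$. Since $w\ge\sqrt{2/\pi}\,r$, the clipped estimators have Bayes risk at most $A:=7n^{3/8}\sqrt{rw}$.

**Removing the prior.** Let $\gamma=\mathcal N(0,I_n)$. Let $\mathcal K\subset L^2(\gamma;\mathbb R^M)$ consist of the functions whose coordinates are bounded in absolute value by $r\sqrt n$. This set is convex and weakly compact. The risk

$$\Psi(g,\mu)=\mathbb E_\mu\max_j|g_j(Y)-O_j|$$

is convex in $g$. It is norm-continuous, because the density of $\mathcal N(\mu,I_n)$ with respect to $\gamma$ lies in $L^2(\gamma)$. It is therefore weakly lower semicontinuous.

Sion's (1958) theorem allows a minimum and a maximum over compact convex sets to be exchanged when the objective is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. Apply it to $\mathcal K$ and the priors on any finite set of means. It shows that the weakly closed sets $\{g\in\mathcal K:\Psi(g,\mu)\le A\}$ have the finite intersection property.

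By compactness, a single $g$ belongs to all of these sets. Take $\widehat V_j=\langle x_j(Y),Y\rangle-g_j(Y)$. The last inequality of the theorem follows from $w\le r\sqrt{2\log(2M)}$. ∎

## Appendix B: Proof of Theorem 6.2

The feasible region will be a random code. We choose its size so that a high-scoring codeword could be either the true mean or a chance fit.

**Step 1: choosing the code size.** Let $C$ be uniform on $\{\pm1\}^n$, and let $p$ be the density of $Y=C+Z$. For $u\in\{\pm1\}^n$, the likelihood ratio of $\mathcal N(u,I_n)$ with respect to $p$ is

$$\Lambda(u,y)=\prod_i\frac{e^{u_iy_i}}{\cosh y_i}.$$

For each $y$, its average over uniform $u$ equals one.

Let $C'$ be drawn from the posterior of $C$ given $Y$, conditionally independently of $C$. Write $d(u,v)=|\{i:u_i=1,\ v_i=-1\}|$. Then $d(C,C')$ is binomial with parameters $n$ and a universal $q>0$. Call a pair $(u,y)$ *good* if

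$$\mathbb P\big(d(u,C')\ge qn/2\mid Y=y\big)\ge1/2.$$

The probability that $(C,Y)$ is not good is at most $2\,\mathbb P(d(C,C')<qn/2)$. This is at most $1/4$ for large $n$.

Next, $\log\Lambda(C,Y)$ is a sum of $n$ i.i.d. terms with mean $I>0$ and finite variance $v$. By Chebyshev's inequality, it lies within $2\sqrt{nv}$ of $nI$ with probability at least $3/4$.

The intervals $(4N/M,\,8N]$, for $N=(2M)^k$ and $k\ge1$, partition $(8,\infty)$. For large $n$, at most $4\sqrt{nv}/\log(2M)+2$ of them cover the corresponding range of $\Lambda$. Hence some such $N$ satisfies

$$\beta:=\mathbb P\big((C,Y)\text{ good},\ 4N/M<\Lambda(C,Y)\le8N\big)\ge c\min\Big\{1,\frac{\log(2M)}{\sqrt n}\Big\}. \tag{7}$$

**Step 2: choosing the code.** Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm1\}^n$. In the *planted model*, $K$ is a uniform index and $\mu=u_K$. Let $\mathcal E$ be the event that

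$$(u_K,Y)\text{ is good},\qquad 4N/M<\Lambda(u_K,Y)\le8N,\qquad\sum_{k\ne K}\Lambda(u_k,Y)\le4N.$$

Given $(K,u_K,Y)$, the last sum has mean $N-1$. Markov's inequality therefore gives $\mathbb P(\mathcal E)\ge3\beta/4$. Fix a code for which $\mathbb P_{\rm planted}(\mathcal E)\ge3\beta/4$.

Set $\mathcal X=\{(\mathbf 1+u_k)/2:k\le N\}$. Given $y$, *list* the $M$ indices with the largest $\Lambda(u_k,y)$, breaking ties by index. Let $x_1(y),\dots,x_M(y)$ be the corresponding decisions. Since $\Lambda(u,y)$ increases with $\langle u,y\rangle$, the rule $x_1$ is SAA. Define

$$T(y)=\frac1N\sum_k\Lambda(u_k,y),\qquad Q(y)=\frac1N\sum_{k\text{ listed},\ (u_k,y)\text{ good}}\Lambda(u_k,y).$$

On $\mathcal E$ we have $T\le12$. Moreover, fewer than $M$ other indices have likelihood ratio at least $\Lambda(u_K,Y)$, so $K$ is listed. Therefore

$$\int Q\,\mathbf 1\{T\le12\}\,p\,dy\ge3\beta/4. \tag{8}$$

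**Step 3: posterior ambiguity.** Let the prior be an equal mixture of the planted model and the *diffuse model*, in which $\mu$ is uniform on $\{\pm1\}^n$. Then $Y$ has density $p(1+T)/2$. Given $Y=y$, the diffuse model has posterior mass $1/(1+T)$, and the planted index $k$ has mass $\Lambda(u_k,y)/(N(1+T))$.

We claim that for any numbers $v_1,\dots,v_M$,

$$\mathbb P\Big(\max_j|v_j-\langle x_j(y),\mu\rangle|\ge qn/2\ \Big|\ Y=y\Big)\ge\frac{\min\{1/2,Q(y)\}}{1+T(y)}. \tag{9}$$

To prove this, note that $x=(\mathbf 1+u)/2$ has value $\|x\|_1-2d(u,\mu)$. There are two cases.

- Some good listed decision has $v_j\ge\|x_j\|_1-qn/2$. In the diffuse model, its value is at most $\|x_j\|_1-qn$ with conditional probability at least $1/2$. This gives the term $1/2$.
- Every good listed decision has $v_j<\|x_j\|_1-qn/2$. Then the error exceeds $qn/2$ whenever one of these indices is planted. This gives the term $Q(y)$.

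Since $Q\le T$, we have $\min\{1/2,Q\}\ge Q\,\mathbf 1\{T\le12\}/24$. Integrating (9) and using (8), every estimator has Bayes error probability at least $\beta/64$. Together with (7), this proves part 1.

**Step 4: independent blocks.** Take $M=1$, and carry out the construction in dimension $\ell=\lceil n^{2/3}\rceil$. Call $y$ *ambiguous* if $Q(y)\ge4$ and $T(y)\le12$. The event $\mathcal E$ implies ambiguity, so ambiguity has probability at least $c/\sqrt\ell$ under the mixture prior. For ambiguous $y$, the right-hand side of (9) is at least $1/26$.

Now take the product of $\lfloor n/\ell\rfloor\ge c\sqrt\ell$ copies of the region and of the prior. On any remaining coordinates, fix $x_i=0$ and $\mu_i=1$. By independence, some block is ambiguous with probability at least $c$.

SAA acts separately on the blocks, and the posterior is a product. Condition on $Y$ and on the means of all blocks except the first ambiguous one. By (9), any estimate of the total value errs by at least $q\ell/2$ with conditional probability at least $1/26$. This proves part 2.

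For part 3, use the rule that outputs $\sqrt{n/\ell}$ times the SAA decision on the first ambiguous block, if there is one, and zero elsewhere. Its norm is at most $\sqrt n$. By the same argument, the error is at least $(q/2)\sqrt{n\ell}\ge(q/2)n^{5/6}$ with probability at least $c$. ∎
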